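# A SMALL-SCOPE THEOREM FOR NESTED LOOPS OVER WHOLE LISTS, AND THEIR SYNTHESIS FROM EXAMPLES

Claude

*Autonomous unpublished manuscript*

**Summary :**

We study programs that write a word by nested loops over possibly nested lists. Each loop traverses a whole list, forwards or backwards. The programs may apply arbitrary functions and tests to the values they visit, but cannot test positions, keep state or reuse their output.

We prove that if two such programs of nesting depth $d$ differ on some input, they differ on an input obtained by keeping at most $6d$ of its list elements and repeating each at most $N$ times. The number $6d$ is independent of the programs' size and is optimal up to the factor 6. If nested loops never range over the same list, $N=600$ suffices. If at most $r$ nested loops can do so, $N=O_d((1+\log s)^{r-1})$ suffices, where $s$ counts output instructions.

For fixed depth and flat lists over a fixed finite set, such a program can therefore be synthesized exactly, in polynomial time, from polylogarithmically many chosen examples.

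## 1. INTRODUCTION

A program inferred from examples is guaranteed correct only if the examples exclude every inequivalent candidate. For an extension of SUMMERS' method [17], JOUANNAUD and KODRATOFF [7] showed that three examples separate the instances of a one-step scheme. They proposed that, as for polynomials, the degree of growth governs the number of examples in general. Their scheme has a fixed shape, never tests its atoms, and runs on a one-parameter family of inputs.

We ask how much of this principle survives with any number of loops, arbitrary tests on values, and arbitrary nested inputs. This is a form of the small-scope hypothesis [6], which underlies bounded verification tools such as [4]. Our class is incomparable with the multi-step class of [7], whose inner loops may traverse a suffix of a list.

Several earlier results are close. For unnested powers with a common exponent, KORTELAINEN [8] obtained a test whose length grows with the number of powers; see also [5]. SAARELA [16] showed that three positive exponents suffice when there are no constants between the powers. Functions that commute with filtering are determined by lists with two distinct values [9], but this condition excludes constant output and general joins. Polynomial test sets and synthesis are known for a class of tree-to-string printers [13]. COHEN [1] bounds counterexamples for unordered queries in terms of their size. On flat lists over finite alphabets, our programs compute comparison-free polyregular functions [15].

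Here the output is ordered and the loops may be nested to any depth. Even so, the number of input elements needed to expose a difference depends on the depth alone.

## 2. METHODOLOGY

We attach a multiplicity to each input element. The output then becomes an expression with nested powers, and we compare such expressions.

**Example :** Let $c=ababa$ and $f(k)=(ab)^ka^k(ba)^k$. The words
$$c^3f(k)\,c^k\qquad\text{and}\qquad c^kf(k)\,c^3$$
are written by unnested loops over a list of length $k$. They agree for $k=0,1,2$, because $f(k)=c^k$ there. They agree trivially for $k=3$, and they differ for $k=4$. Thus three examples do not suffice, even at depth one.

### 2.1. Notations and definitions

We regard the words over an alphabet $A$ as elements of the free group on $A$. Positions lie between letters. A nonempty word is *primitive* if it is not a proper power. It is *unbordered* if no nonempty proper prefix is also a suffix. We write $z^\infty$ for the two-sided infinite repetition of $z$.

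We use two classical facts. A word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$ [2]. Every primitive word has an unbordered conjugate, namely its Lyndon conjugate [10]. The first fact gives:

**(P)** If $z$ is primitive and a factor of $z^\infty$ has period $q$ and length at least $q+|z|$, then $|z|$ divides $q$.

A *seam* of $w^\infty$ is a position between two copies of $w$. The definition of an unbordered word gives:

**(B)** If $w$ is unbordered, no square $vv$ in $w^\infty$ with $0<|v|<|w|$ is centred at a seam.

Logarithms are in base 2.

### 2.2. Terms and their generic values

Let $R=\mathbb Z[k_1,\dots,k_m]$. Put $t_1=n$, $t_{i+1}=2^{t_i}$ and
$$K(n)=(t_{m+1}t_1,\dots,t_{m+1}t_m).$$
As $n$ grows, a nonzero polynomial evaluated at $K(n)$ is dominated by one of its monomials, its *leading monomial*. This monomial has maximal total degree. We order $R$ by eventual sign at $K(n)$. If $0<p\le Cq$ for a constant $C$, then $\deg p\le\deg q$.

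Fix a nonprincipal ultrafilter on the positive integers. A statement holds *generically* if it holds at $K(n)$ for a set of $n$ in this ultrafilter. Words and positions in generic statements may depend on $n$. A choice among finitely many alternatives is generically constant.

**Definition :** A *term* is a finite product of letters and powers $u^\alpha$. The *base* $u$ is a nonempty term, and the exponent $\alpha\in R$ is positive and nonconstant. A power with a constant exponent abbreviates a repeated product. An *expression* is a term whose exponents are all variables. The *depth* is the maximal nesting of powers.

A term $T$ has a value $T(k)$ in the free group for every $k\in\mathbb N^m$, and a length polynomial $|T|\in R$. Its value is a word whenever its exponents are nonnegative.

When the exponents are positive, each power contributes one or more intervals to $T(k)$, called its *executions*. Each execution consists of equal *iterations*, the copies of the base. The first letter of $T(k)$ is the same for all such $k$.

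**Lemma 1 :** Generically equal terms have equal values at every $k$.

**Proof :** The map $a\mapsto1+X_a$ embeds the free group in the ring of noncommutative power series [12]. For a series $Y$ without constant term,
$$(1+Y)^\alpha=\sum_j\binom{\alpha}{j}Y^j.$$
Hence every coefficient of the image of $T(k)$ is a polynomial in $k$. A polynomial that vanishes generically is zero. ∎

We use Lemma 1 without further mention to turn generic equalities into identities.

**Definition :** A position in the generic value of $T$ is *near* if no execution extends at least 16 iteration lengths on both sides of it. A *piece* of $T$ is the factor between two near positions.

A near position lies among the first 16 or last 16 iterations of every execution containing it. Cutting through these iterations writes each piece as a term. Its bases are bases of $T$, and its exponents are exponents of $T$ lowered by at most 32.

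### 2.3. Comparing two terms

Roots and common prefixes of words with polynomial exponents belong to the theory of LYNDON's group [11,14]. We prove the facts we need directly, because we must control where the cuts fall.

**Lemma 2 :**

1. If a term $T$ is generically a factor of $z^\infty$, with $z$ primitive, then $\lfloor |T|/|z|\rfloor$ is generically equal to an element of $R$.
2. Every nonempty term $u$ equals $z^c$ for a generically primitive term $z$ and a positive $c\in R$.

**Proof :** (1) Place $T$ in $z^\infty$ and count its letters that begin a copy of $z$. This count differs from the required integer by 0 or 1. We show by induction that it lies in $R$.

The count is additive over products. Consider a power $u^\alpha$. If $|z|$ divides $|u|$, its count is $\alpha$ times that of $u$. Otherwise (P) gives $\alpha|u|<|u|+|z|$. The power is then shorter than $2|z|$, so its count is bounded and generically constant.

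(2) Write $u=z^c$ generically, with $z$ primitive. By (1), $c\in R$. Write $z=pq$ with $qp$ unbordered. An execution extending 16 iteration lengths on both sides of position $|p|$ would have iterations shorter than $z$, contrary to (B). Thus $|p|$ is near, and so is $|u|-|q|$. Both $p$ and $q$ are therefore pieces of $u$. ∎

Two terms are *incomparable* if generically neither is a prefix of the other.

**Lemma 3 :** Incomparable terms have factorizations into pieces $X=PX'$ and $Y=QY'$ satisfying one of the following.

**(a)** $P=Q$, and $X'$ and $Y'$ begin with different letters.

**(b)** There are a piece $w$ and a polynomial $\delta\in R$ such that:

- generically, $w$ is conjugate to the primitive root of a base of $X$ or $Y$;
- $P=Qw^\delta$, where $\delta\ge14$ or $\delta\le-14$;
- $P=P_0w^4$ and $Q=Q_0w^4$ for pieces $P_0,Q_0$;
- generically, neither $X'$ nor $Y'$ begins with $w^2$.

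**Proof :** We argue generically. Let $x$ be the length of the longest common prefix. Call an execution in $X$ or $Y$ *deep* if it extends at least 14 iteration lengths on both sides of $x$. If none is deep, then $x$ is near in both terms and (a) holds.

Otherwise choose a deep execution whose iteration has the longest primitive root. By symmetry, suppose it lies in $X$. Let $\rho$ be the length of this root and $w$ an unbordered conjugate of it.

Extend the execution to a maximal interval $J_X$ of period $\rho$. This interval begins at some $x_0\le x-14\rho$ and ends at or after $x+14\rho$. In $Y$, the interval $J_Y=[x_0,x]$ is maximal of period $\rho$.

Let $J$ be either interval. A *mark* is a seam in $J$ at distance at least $\rho$ from both ends, and less than $6\rho$ from one of them. We claim that every mark is near.

Suppose an execution $E$, with iteration $v$, extends at least $16|v|$ on both sides of a mark $y$. By (B), $|v|\ge\rho$. Hence $E$ passes beyond an end of $J$. Let $\rho'$ be the length of the primitive root of $v$.

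If $|E\cap J|\ge\rho+\rho'$, then (P) gives $\rho=\rho'$. The interval $E\cup J$ then has period $\rho$, against the maximality of $J$. Therefore
$$|E\cap J|<\rho+\rho'\le2|v|.$$
It follows that all of $J$, including $x$, lies within $2|v|$ of $y$. So $E$ is deep, and $\rho'\le\rho$ by our choice. This gives $|J|<2\rho$, a contradiction. The claim is proved.

Cut $X$ and $Y$ at the last marks of $J_X$ and $J_Y$. Each cut is less than $2\rho$ from the end of its interval, so neither remainder begins with $w^2$. The four preceding seams are also marks, which supplies the pieces $w$, $P_0$ and $Q_0$.

The first marks of $J_X$ and $J_Y$ coincide. By Lemma 2, the pieces between the first and last marks are $w^i$ and $w^j$ with $i,j\in R$. Take $\delta=i-j\ge14$. ∎

**Example :** For $X=a(ba)^{k_1}c$ and $Y=(ab)^{k_2}d$, we may take $w=ab$, $X'=abac$, $Y'=abd$ and $\delta=k_1-k_2$.

**Lemma 4 :**

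1. Incomparable terms can be written $X=\Gamma X''$ and $Y=\Gamma Y''$, where $\Gamma,X'',Y''$ are terms and the last two begin with different letters.
2. If a term $\Gamma$ is generically a prefix of a term $X$, then $X=\Gamma X''$ for a term $X''$.

**Proof :** (1) Apply Lemma 3. In case (a) we are done. In case (b), say with $\delta>0$, it suffices to treat the incomparable pair $(w^2,Y')$.

If case (b) occurs again, the new root has its fourth power inside $w^2$, so its length is at most $|w|/2$. Positive elements of $R$ cannot be halved indefinitely: leading monomials are well ordered, and leading coefficients are positive integers. The process therefore ends.

(2) Append two different new letters to $\Gamma$ and $X$, apply (1), and erase them. ∎

## 3. THE PROGRAM SCHEME AND THE SYNTHESIS ALGORITHM

An input is a finite tree. Each node carries a value from a set $D$ and, for each of finitely many fields, a list of children. This includes several list arguments and lists of lists. Both $D$ and the output alphabet $A$ may be infinite. Nested outputs can be written with brackets.

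**Program scheme :**

```
Π ::= output h(x0,...,xj)
    | Π ; Π
    | for y in x.f do Π
    | for y in reverse(x.f) do Π
```

The variable $x_0$ denotes the root, and the other variables are bound by enclosing loops. The function $h$ maps the **values** of these nodes to a letter or to the empty word. It is arbitrary, so conditionals on values can be absorbed into output instructions. There is no other access to the input.

**Definition :** The *depth* of a program is its maximal nesting of loops. The *path* of a loop is the sequence of fields leading from the root to its variable. The *self-join degree* is the largest number of mutually nested loops with the same path.

For instance, a loop over departments, containing a loop over their staff, containing a loop over a separate list of projects, has depth 3 and self-join degree 1. Enumerating all pairs from one list has depth 2 and self-join degree 2.

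**Definition :** Give each non-root node $v$ of an input $I$ a multiplicity $k_v\in\mathbb N$. The input $I[k]$ is obtained from the leaves upwards, by replacing the subtree at each $v$ by $k_v$ consecutive copies.

**Theorem 1 :** Let $\Pi,\Pi'$ be instances of the scheme, of depth at most $d$ and self-join degree at most $r$, where $1\le r\le d$. Suppose they have $s$ output instructions in total and differ on $I$. Then they differ on some $I[k]$ such that

- at most $6d$ multiplicities are nonzero;
- every multiplicity is at most $N=c_d(1+\log s)^{r-1}$.

The constant $c_d$ is computable from $d$. For $r=1$, one may take $N=600$.

Nodes below level $d$ are never visited. The distinguishing input can thus be taken to have at most $6dN^d$ non-root nodes, or at most $6dN$ if the lists are flat.

At least $d$ nonzero multiplicities can be necessary. To see this, compare a silent program with one that writes a letter inside $d$ nested loops over different lists.

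We first translate the theorem into a statement about expressions.

**Lemma 5 :** $\Pi(I[k])$ is the value of an expression of depth at most $d$, in which each variable is nested at most $r$ times.

**Proof :** The copies of a node are identical trees. A loop over children $v_1,\dots,v_j$ therefore writes $U_1^{k_{v_1}}\cdots U_j^{k_{v_j}}$, or the same factors in reverse order. Here $U_i$ is the expression of the body with the loop variable bound to $v_i$. We discard powers with empty bases. Two loops can visit the same node only if they have the same path. ∎

### First part of the proof : few elements suffice

For a set $S$ of variables, let $K^S(n)$ be $K(n)$ with the coordinates outside $S$ replaced by zero. If $S$ contains the variables of the leading monomial of a positive polynomial, that polynomial is eventually positive at $K^S(n)$.

**Lemma 6 :** Let $F$ be an expression of depth at most $d$. Let $\Gamma$ be a term and $a$ a letter such that $\Gamma a$ is generically a prefix of $F$. There is a set $S_0$ of at most $3d$ variables with the following property. For every $S\supseteq S_0$ and all large $n$, at $k=K^S(n)$ the value $\Gamma(k)$ is a word and $\Gamma(k)a$ is a prefix of $F(k)$.

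**Proof :** We descend through $F$ to the indicated letter. At each step we add variables to $S_0$ so that the conclusion for the subexpression implies the conclusion for the current expression. When we reach a single letter, $\Gamma$ is empty and the conclusion holds.

For a product $F_1F_2$, either continue with $(F_1,\Gamma)$, or write $\Gamma=F_1\Gamma'$ by Lemma 4 and continue with $(F_2,\Gamma')$. No variable is needed.

For a power $u^{k_j}$, add $k_j$ to $S_0$. If the letter lies in the first iteration, continue with $(u,\Gamma)$. If it lies in the last, write $\Gamma=u^{k_j-1}\Gamma'$ and continue with $(u,\Gamma')$.

Otherwise call the step *interior*. By Lemmas 2 and 4, write
$$u=z^c,\qquad \Gamma=z^t\Gamma',\qquad |\Gamma'|<|z|,$$
with $z$ generically primitive and $c,t\in R$. Both $t$ and $t'=c(k_j-1)-t$ are positive. Add the variables of their leading monomials to $S_0$, and continue with $(u,\Gamma')$.

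To justify this step, note that $t(k)$ and $t'(k)$ are positive at the points considered, and hence so is $c(k)$. In a free group, a root of a word without inverse letters again has no inverse letters. Thus $z(k)$ is a word. The identity
$$u^{k_j}=z^t\,u\,z^{t'}$$
now gives the required implication.

It remains to count. The exponents met during the descent contribute at most $d$ variables. An interior step contributes at most
$$2\deg(ck_j)=2\bigl(\deg|u^{k_j}|-\deg|z|\bigr) \tag{1}$$
further variables.

Suppose the next interior step occurs at $v^{k_i}$. The length of the current prefix never increases during the descent, and at that step it is at least $|v|$. Hence $|v|<|z|$. Since $v^{k_i}$ is generically a factor of $z^\infty$, (P) gives $|v^{k_i}|<2|z|$. Consequently $\deg|v^{k_i}|\le\deg|z|$.

The quantities (1) therefore sum to at most $2d$. ∎

**Lemma 7 :** If two expressions of depth at most $d$ define different functions, they differ at a point with at most $6d$ nonzero coordinates.

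**Proof :** Append a new letter $\#$ to both. They become incomparable. By Lemma 4 they have generic prefixes $\Gamma a$ and $\Gamma b$ with $a\ne b$. Apply Lemma 6 to each and take the union of the two sets. ∎

### Second part of the proof : few repetitions suffice

We now consider a single variable $k$. Fix integers $r\ge1$ and $B\ge14$, and let
$$W=\mathbb N\cap[B,\;B+B/(4r)].$$
Call a term *admissible* if its depth is at most $r$ and its exponents have the form $k-c$ with $0\le c\le B/2$.

On $W$, all these exponents are at least 7. Passing from one point of $W$ to another multiplies the length of an admissible term by at most $(1+1/(2r))^r<2$.

**Lemma 8 :** Let $z$ be a fixed primitive word and $X$ an admissible term that does not generically begin with $z^2$. Then $X(k)$ begins with $z^{14}$ for at most two $k\in W$.

**Proof :** Suppose there are three such values $k_-<k_0<k_+$. Put $\ell=|z|$ and $Z=zX$. All three values of $Z$ begin with $z^{15}$. We work in $Z(k_0)$.

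An execution is *heavy* for an interval if at least four of its iterations meet that interval. A nonempty factor $U$ of $z^\infty$ is *light* if none of its occurrences in the first $6\ell$ letters has a heavy execution. Single letters are light.

Given $U$, let $\rho\le\ell$ be the least distance between the starts of two occurrences of $U$ in $z^\infty$. A *chain* of $U$ is a factor of $z^\infty$ with prefix $U$, period $\rho$ and length $|U|+j\rho$, for some $j\ge1$. Its *links* are its $j+1$ occurrences of $U$. Chains exist by the definition of $\rho$.

*First step. Let $U$ be light and let $J$ be an occurrence of a chain of $U$ in the first $6\ell$ letters. If an execution $E$ with iteration $v$ is heavy for $J$, then $\rho$ divides $|v|$.*

Suppose that no link lies inside $E$. Each link then begins before $E$ or ends after $E$, and lightness prevents both. If all links began before $E$, the last would contain $J\cap E$, contrary to lightness. Symmetrically, they cannot all end after $E$.

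There are therefore two consecutive links, one beginning before $E$ and the other ending after it. The fourth iteration of $E$ lies between them.

Obtain $Z(k_-)$ by deleting iterations, from the outermost executions inwards. The two links meet at most six iterations of any execution. We can thus preserve both while deleting the fourth iteration of $E$. They become closer than $\rho$, which is impossible.

Hence some link lies inside $E$. It can be shifted by $|v|$ within $E$. Since $|v|<3\ell$, the shifted copy remains in the prefix $z^{15}$. This shows that $\rho\le|v|$.

The interval $J$ contains two consecutive full iterations. Together they have periods $\rho$ and $|v|$, hence period $g=\gcd(\rho,|v|)$. They cover at least $\rho$ letters, so all of $J$ has period $g$. Then $U$ recurs at distance $g$, and $g=\rho$.

*Second step. If $U$ is light and $\rho<\ell$, then a longest chain $V$ of $U$ is light, and $|U|<|V|<2\ell$.*

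Property (P) bounds the length of every chain by $2\ell-1$. Suppose an occurrence $J$ of $V$ in the first $6\ell$ letters has a heavy execution. Obtain $Z(k_+)$ by inserting iterations, from the innermost executions outwards, as follows.

- In an execution that is not heavy for $J$, insert at its right end. If that end is interior to $J$, use its left end instead. Neither operation changes $J$.
- In a heavy execution, duplicate an iteration lying inside $J$.

By the first step, iterations of heavy executions have lengths divisible by $\rho$. For an iteration inside $J$ this remains true during the process, since all executions within it are heavy too. Thus $J$ becomes a word of period $\rho$, with prefix $V$ and length at least $|V|+\rho$.

Only executions contained in the first $6\ell$ letters insert anything before $J$. The new interval therefore begins before position $12\ell$. Its first $|V|+\rho<3\ell$ letters lie in $z^{15}$ and form a longer chain, a contradiction.

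*Third step.* Start from a letter and repeat the second step. We reach a light word $U$ with $\rho=\ell$ and $|U|<2\ell$. Some chain with four links starts before $\ell$, ends before $6\ell$, and covers $[\ell,3\ell]$.

An execution heavy for $[\ell,3\ell]$ would have iterations shorter than $\ell$, contrary to the first step. So there is no such execution. All executions start at or after $\ell$, and consequently all of them end after $3\ell$.

Inserting iterations at their right ends now shows that $X(k)$ begins with $z^2$ for every $k\ge k_0$. This contradicts the hypothesis. ∎

**Lemma 9 :** Let $F,G$ be expressions in one variable, of depth at most $r$, with $\sigma$ written letters in total. If they define different functions, they differ at some
$$k\le600\,r^2(2+2\log\sigma)^{r-1}.$$

**Proof :** Put $H=1+\lfloor\log\sigma\rfloor$ and $B=450r^2(2H)^{r-1}$. We show that $F$ and $G$ cannot agree throughout $W$.

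A *test* is a pair of terms $(X,z)$ such that:

- $z$ is generically primitive and does not contain the new letter $\#$;
- $X$ contains $\#$ exactly once, at its end;
- $X$ does not generically begin with $z^2$.

The *degree* of the test is $\deg|z|$.

*First step: a tree of tests.* Apply Lemma 3 to $F\#$ and $G\#$. Case (b) produces two tests, $(X',w)$ and $(Y',w)$. Case (a) produces none. For each resulting test $(X,z)$ of positive degree, apply Lemma 3 in the same way to $X$ and $Y=z^{14}\#$, and continue.

At such a test, the shorter of $P,Q$ is a common prefix of $X$ and $Y$, so it is shorter than $2|z|$. It ends with $w^4$. Hence
$$|w|<|z|/2. \tag{2}$$
We also have $|Q|<3|z|$. This is clear if $\delta>0$. If $\delta<0$, apply (P) to the factor $w^{4-\delta}$ of $z^\infty$ to obtain $|Q|-|P|<|z|$.

Every base in the tree is a base of $F$ or $G$. By Lemma 2, each $|w|$ divides the length polynomial of such a base in $\mathbb Z[k]$. Its degree is therefore at most $r-1$, and its leading coefficient lies between 1 and $\sigma$.

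By (2), degrees do not increase along a branch, and a branch contains at most $H$ tests of each degree. The exponents are thus lowered by at most
$$32\bigl(1+(r-1)H\bigr)\le B/2$$
in total. All terms and pieces involved are admissible.

*Second step: a recurrence.* Let $\nu(X,z)$ count the $k\in W$ for which $X(k)$ begins with $z(k)^{14}$. Consider a test of positive degree.

In case (a), $\nu(X,z)=0$. Indeed the two differing letters are the same for all $k\in W$, and the one in $Y$ is not $\#$.

In case (b), let $k$ be counted by $\nu(X,z)$. The cut defining $Q$ lies in the first three copies of $z$, and $Q=Q_0w^4$. Hence
$$4|w(k)|\le|Q(k)|\le3|z(k)|.$$
In particular, $Q(k)w(k)^{14}$ is shorter than $z(k)^{14}$. There are three possibilities.

- If $\delta(k)\ge14$, then $X(k)$ begins with $Q(k)w(k)^{14}$. So $Y'(k)$ begins with $w(k)^{14}$.
- If $\delta(k)\le-14$, then $X(k)$ begins with $Q(k)=P(k)w(k)^{-\delta(k)}$. So $X'(k)$ begins with $w(k)^{14}$.
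- Otherwise $|\delta(k)|\le13$, which forces $\delta$ to be nonconstant. As $\deg\delta\le r$, there are at most $27r$ such $k$.

With $b=27r$, we obtain
$$\nu(X,z)\le b+\nu(X',w)+\nu(Y',w). \tag{3}$$
At the root of the tree, the same three cases bound the number of $k\in W$ with $F(k)=G(k)$ by the right side of (3). In case (a) that number is zero.

*Third step: counting.* Let $\nu_e$ be the largest value of $\nu$ over tests of degree at most $e$ in the tree, or zero if there are none. Lemma 8 gives $\nu_0\le2$.

Consider a test of degree $e\ge1$. If its children have smaller degree, (3) bounds its count by $b+2\nu_{e-1}$.

Suppose instead that they have degree $e$. The length polynomials of $Y'$ and $w$ have degree at most $e$, so their bases have degree less than $e$. Any children of $(Y',w)$ then have smaller degree, and
$$\nu(Y',w)\le b+2\nu_{e-1}.$$
Following the other branch through at most $H$ tests gives $\nu_e\le2H(b+\nu_{e-1})$. By induction,
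$$\nu_e+2b\le(2H)^e(2+2b).$$
Thus $F$ and $G$ agree on at most
$$b+2\nu_{r-1}\le112\,r(2H)^{r-1}$$
points of $W$. But $W$ has more than $B/(4r)=112.5\,r(2H)^{r-1}$ points, each at most $5B/4$. ∎

**End of the proof of Theorem 1.** By Lemmas 5 and 7, there is a set $S$ of at most $6d$ variables supporting a point where the outputs differ. Among these points choose one with the least sum of coordinates. Let $\mu$ be its largest coordinate, and assume $\mu\ge1$.

Fix the other coordinates and write out their powers. This gives two different expressions in one variable, of depth at most $r$. Each output instruction contributes at most $(6d\mu)^d$ written letters. Lemma 9 and minimality give
$$\mu\le600r^2\bigl(2+2\log s+2d\log(6d\mu)\bigr)^{r-1}.$$
For $r=1$, this says $\mu\le600$. In general, if $\log\mu\le1+\log s$, it gives the stated bound. Otherwise it gives $\mu=O_d((\log\mu)^{d-1})$, which bounds $\mu$ effectively in terms of $d$. ∎

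### Synthesis algorithm

We now fix $d\ge1$ and a finite set $D$. The input is one flat list over $D$, and the root carries no information.

**Theorem 2 :** Suppose we may request the output of an unknown instance of the scheme, of depth at most $d$, on lists of our choice. An equivalent instance can be constructed in time polynomial in its number $s$ of output instructions. The number and lengths of the requested lists are $(2+\log s)^{O(1)}$. The implied constants depend only on $d$ and $D$, and $s$ need not be known.

**Proof :** Specializing each loop body to each value turns a program into a *table program*. This is a sequence of letters and loops, where a loop has a direction and one table program as its body for each $e\in D$. Conversely, a table program with $\ell\ge1$ letters is an instance of the scheme with $\ell$ output instructions.

The algorithm is as follows.

1. Request the output on a list containing each element of $D$ once. Let $\ell\le s|D|^d$ be its length. If $\ell=0$, return a silent program.
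2. Put $N=\lfloor c_d(1+\log(2\ell))^{d-1}\rfloor$. Request the outputs on all lists $e_1^{k_1}\cdots e_{6d}^{k_{6d}}$ with $e_i\in D$ and $0\le k_i\le N$.
3. Return a table program of depth at most $d$ consistent with all these examples.

On the first list, every letter of a table program is written exactly once. Every consistent table program therefore has $\ell$ letters. Theorem 1 shows that it is equivalent to the target.

It remains to carry out step 3. We use dynamic programming over factors of the outputs, as in [3].

The output length of a table program is a polynomial in the numbers $n_e$ of occurrences of the values $e$. Its degree is at most $d$, and its coefficients are natural numbers whose sum is the number of letters. Only $(\ell+1)^{O(1)}$ such polynomials can occur.

A *slot* describes the place of a subprogram under $j\le d$ loops. For each of these loops it records the offset in the surrounding body, the direction, the lengths of the $|D|$ bodies, and the value whose body is entered. It also records the offset and length $p$ of the subprogram. All offsets and lengths are polynomials of the preceding kind, so there are polynomially many slots.

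In each example, a slot determines one output interval for every choice of $j$ input positions carrying the prescribed values. A table program *fills* the slot if it has depth at most $d-j$, has length polynomial $p$, and produces the contents of all these intervals on the corresponding inputs.

A slot can be filled in four ways:

- by the empty program, if $p=0$;
- by a suitable letter, if $p=1$;
- by fillers of two consecutive slots, for a decomposition $p=p_1+p_2$ with $p_1,p_2\ne0$;
- when $j<d$, by a loop whose bodies fill the slots given by a direction and a decomposition $p=\sum_e n_ep_e$.

The subproblems in each alternative are independent. We solve them by decreasing $j$, and then by increasing sum of the coefficients of $p$. The target fills a slot covering every whole output, so the procedure finds a consistent program. ∎

## 4. CONCLUSION

For loops over whole lists, nesting depth alone bounds the number of input elements needed to reveal a difference. Without self-joins, it bounds the entire distinguishing input. Checking all inputs up to that size is then complete, whatever the size of the programs and whatever tests they apply to values. The reduced inputs contain repetitions, so the theorem does not cover equivalence under constraints such as uniqueness of keys.

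Two questions remain open here. For self-join degree at least two, we have neither removed the logarithmic dependence on size nor shown it to be necessary. We also do not know whether a bound depending only on depth can replace $6d$ when inner loops may traverse suffixes, as in the multi-step programs of [7].
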